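# Information-Time Policy Improvement by a Single Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-Time Proximal Policy Optimization (Zeng et al., 2026) discounts each generated token by $\gamma^{\rho(s)}$, where $\rho(s)\in[0,1]$ is the information density of the current state. Its main theorem states that if a policy update moves by at most $\alpha\rho(s)$ in total variation at every state, then the new return is at least the surrogate minus $4C\alpha^2/(1-\gamma)^2$, where $C$ bounds the advantage. The original proof combines a performance-difference lemma, a coupling of trajectories, a decomposition at their first disagreement, and a summation lemma. In this paper, we prove the theorem by one induction on the horizon, whose step consists of two convex combinations. The proof gives the two-sided bound with the same constant under the same hypotheses, including states of zero density. It uses no coupling, operator inverse, or auxiliary lemma.

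## 1 Introduction

Reinforcement learning for Large Language Models (LLMs) commonly optimizes a surrogate objective evaluated on trajectories of the previous policy. The justification is the bound of Trust Region Policy Optimization (TRPO), which makes the surrogate error quadratic in the size of the update (Schulman et al., 2015). However, that bound relies on a fixed discount per step. Zeng et al. (2026) instead let the discount depend on the information density of the state, so that predictable tokens are hardly discounted. The expected discounted number of steps can then be arbitrarily large.

Their Theorem 4.2 recovers a quadratic bound by making the permitted policy change proportional to the density. The proof works with whole trajectories. It writes the return as a sum of advantages, couples the two policies, and splits the error according to the first step at which they disagree. It then bounds the accumulated information both before and after that step.

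We observe that the hypothesis can be used one step at a time. At a state with discount $q$, a Bellman backup multiplies the inherited error by $q$, which leaves a fraction $1-q$ of any error budget free. The hypothesis makes the newly created error proportional to exactly this fraction. A constant bound therefore survives every backup, even when $q=1$. Carrying one such bound for the surrogate gain and another for its error proves the theorem. The complete argument is in Appendix A.1.

## 2 Related Works

**Policy Improvement Bounds.** Kakade and Langford (2002) proved a quadratic bound for mixture updates. Schulman et al. (2015) extended it to general policies and gave two proofs, one by coupling and one by perturbation of $(I-\gamma P)^{-1}$. Achiam (2016) and Achiam et al. (2017) used the perturbation approach to obtain bounds in terms of average divergence, and Tang et al. (2020) developed higher-order expansions of the same kind. Qi et al. (2026) and Mao et al. (2026) study related surrogate bounds for LLM generation. Our decomposition of the error is the one-step form of the resolvent identity behind the perturbation proofs. In contrast to those proofs, we bound it directly and never solve it for the error.

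**State-Dependent Discounting and Inductive Error Bounds.** Transition-dependent discounts are treated by White (2017). Chen and Allen (2025) extend the TRPO bound to varying discounts, in a framework that assumes a uniform bound on the sum of cumulative discounts. Information time supplies no such bound. To our knowledge, the coupling argument of Zeng et al. (2026) is the only previous proof of their theorem, and we borrow from it the chord inequality $1-\gamma^\rho\ge(1-\gamma)\rho$. Comparing Markov reward processes by induction on finite-horizon values is a classical technique (van Dijk and Puterman, 1988; see also Mastin and Jaillet, 2012). Our contribution is a pair of bounds for which this induction closes in information time, giving the second-order estimate with no supporting lemmas.

## 3 Preliminaries

**Information-Time Markov Decision Process.** Let $\mathcal S$ be a countable state space and $\mathcal A$ a finite action set. Fix a reward $r:\mathcal S\to\mathbb R$, an initial distribution, a discount $\gamma\in(0,1)$, and a density $\rho:\mathcal S\to[0,1]$. Transitions are deterministic in language generation, but may be stochastic here. Write

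$$
q(s)=\gamma^{\rho(s)},\qquad \Gamma_t=\prod_{u<t}q(s_u),\qquad 
\eta(\pi)=\mathbb E_{\pi}\Big[\sum_{t\ge0}\Gamma_t\,r(s_t)\Big].
$$

All quantities are in information time, so we omit the superscript "info" of Zeng et al. (2026). Fix a current policy $\pi$ and a candidate $\tilde\pi$. The value and advantage of $\pi$ are

$$
V(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\Gamma_t\,r(s_t)\,\Big|\,s_0=s\Big],\qquad
A(s,a)=r(s)+q(s)\,\mathbb E[V(s')\mid s,a]-V(s).
$$

The Bellman equation for $V$ reads $\sum_a\pi(a|s)A(s,a)=0$. Let $P$ and $\tilde P$ denote one-step expectation under the two policies, so that $(Pf)(s)=\sum_a\pi(a|s)\,\mathbb E[f(s')\mid s,a]$.

**Policy Optimization.** The expected advantage of the candidate is

$$
\bar A(s)=\sum_a\tilde\pi(a|s)A(s,a),\qquad\text{that is,}\qquad \bar A=r+q\tilde PV-V. \tag{1}
$$

The surrogate objective is

$$
L_\pi(\tilde\pi)=\eta(\pi)+\sum_s\nu_\pi(s)\bar A(s),\qquad
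\nu_\pi(s)=\mathbb E_\pi\Big[\sum_{t\ge 0}\Gamma_t\mathbf 1\{s_t=s\}\Big], \tag{2}
$$

where states with $\bar A(s)=0$ contribute zero. The divergence condition on the update is

$$
D_{\mathrm{TV}}\big(\tilde\pi(\cdot|s),\pi(\cdot|s)\big)=\tfrac12\sum_a\big|\tilde\pi(a|s)-\pi(a|s)\big|\le\alpha\rho(s)\qquad\text{for all }s. \tag{3}
$$

**Standing Assumptions.** We take the expected reward series above to converge absolutely, so that the returns and values are well defined. We also take $C=\sup_{s,a}|A(s,a)|$ to be finite. Finally, we assume

$$
\lim_{n\to\infty}\mathbb E_{\tilde\pi}\big[\Gamma_nV(s_n)\big]=0. \tag{4}
$$

This is the boundary condition that Zeng et al. (2026) impose in the proof of their Lemma A.1, on which their theorem rests. It holds, for example, when episodes have bounded length. Appendix A.2 shows that it cannot be dropped.

## 4 Methodology

In this section, we first explain why the divergence condition suits an induction. We then state the policy-improvement bound and a corollary of its proof. Finally, we compare the argument with the existing approaches.

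### 4.1 Policy Movement and Discounting at a Single State

Put $\kappa=2\alpha/(1-\gamma)$. The divergence condition implies that the two action distributions differ by at most $\kappa(1-q(s))$ in $\ell_1$. Replacing $\pi$ by $\tilde\pi$ for one step therefore changes the expectation of a quantity bounded by $M$ by at most $(1-q)\kappa M$. If the same step discounts an inherited error of size $\kappa M$, the total is at most

$$
\underbrace{(1-q)\,\kappa M}_{\text{new error}}+\underbrace{q\,\kappa M}_{\text{inherited error}}=\kappa M.
$$

The advantage is bounded by $C$, so the surrogate gain stays below $\kappa C$. The surrogate gain in turn drives the surrogate error, which stays below $\kappa^2C$. This is the constant in the theorem.

### 4.2 Policy Improvement by Induction

**Theorem 4.1** (Zeng et al., 2026, Theorems 4.2 and A.6). *If $\pi$ and $\tilde\pi$ satisfy (3) with $\alpha\ge0$, then*

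$$
\big|\eta(\tilde\pi)-L_\pi(\tilde\pi)\big|\le\frac{4C\alpha^2}{(1-\gamma)^2}.
$$

*In particular, $\eta(\tilde\pi)\ge L_\pi(\tilde\pi)-4C\alpha^2/(1-\gamma)^2$.*

Appendix A.1 gives the proof, using only the definitions of Section 3. Since the induction never uses the specific form $q=\gamma^\rho$, it also yields the following.

**Corollary 4.2.** *Let $q:\mathcal S\to[0,1]$ be any discount function for which the standing assumptions hold, and let $\bar q=\sup_s q(s)$. If $\kappa\ge0$ and $\sum_a|\tilde\pi(a|s)-\pi(a|s)|\le\kappa(1-q(s))$ for all $s$, then*

$$
\big|\eta(\tilde\pi)-L_\pi(\tilde\pi)\big|\le\bar q\,\kappa^2C.
$$

The proof is in Appendix A.2. For $q\equiv\gamma$, this is the TRPO bound $4\gamma C\alpha^2/(1-\gamma)^2$, including its factor $\gamma$.

### 4.3 Comparison with Existing Proofs

**The Coupling Proof.** Zeng et al. (2026) establish a performance-difference identity (Lemma A.1) and its state-space form (Corollary A.2). They pass to coupled policies (Definition A.3), bound the expected advantage (Lemma A.4), and bound $\sum_t\Gamma_t\rho(s_t)$ (Lemma A.5). They then decompose at the first disagreement and estimate its discounted probability by conditioning on the joint history (Theorem A.6). Our proof keeps only the chord inequality and the bound on the expected advantage, each of which takes one line.

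**The Perturbation Proof.** The matrix proof of the constant-discount bound uses $\|(I-\gamma P)^{-1}\|\le(1-\gamma)^{-1}$, and this estimate fails in information time. An absorbing state of density zero makes $I-qP$ singular. Even when the inverse exists, a chain of $m$ states of density zero forces its norm to be at least $m$.

The matrix proof can be repaired by applying the series $\sum_t(qP)^t$ only to functions dominated by a multiple of $1-q$. One then needs the performance-difference identity, a resolvent identity justified for these series, and two applications of the summation lemma. The induction needs none of these, because it works only with one-step relations and never divides by $1-q$.

## 5 Conclusion

We have given a short proof of the information-time policy-improvement theorem at its original strength. The divergence condition matches the error created at each state to the fraction discounted there, so two constant bounds persist at every horizon. The same argument covers arbitrary state-dependent discounts and recovers the TRPO bound. Our result concerns a single update under a fixed density, and does not address the separate results of Zeng et al. (2026) on recomputing the density between updates.

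## References

- J. Achiam. Easy monotonic policy iteration. arXiv:1602.09118, 2016.
- J. Achiam, D. Held, A. Tamar, and P. Abbeel. Constrained policy optimization. *ICML*, 2017.
- Z. Chen and T. T. Allen. Non-stationary and varying-discounting Markov decision processes for reinforcement learning. arXiv:2511.17598, 2025.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- R. Mao et al. Beyond uniform token-level trust region in LLM reinforcement learning. arXiv:2606.10968, 2026.
- A. Mastin and P. Jaillet. Loss bounds for uncertain transition probabilities in Markov decision processes. *IEEE Conference on Decision and Control*, 2012.
- P. Qi, X. Zhou, Z. Liu, T. Pang, C. Du, M. Lin, and W. S. Lee. Rethinking the trust region in LLM reinforcement learning. arXiv:2602.04879, 2026.
- J. Schulman, S. Levine, P. Moritz, M. Jordan, and P. Abbeel. Trust region policy optimization. *ICML*, 2015. arXiv:1502.05477.
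- Y. Tang, M. Valko, and R. Munos. Taylor expansion policy optimization. *ICML*, 2020.
- N. M. van Dijk and M. L. Puterman. Perturbation theory for Markov reward processes with applications to queueing systems. *Advances in Applied Probability*, 20(1), 1988.
- M. White. Unifying task specification in reinforcement learning. *ICML*, 2017.
- Y. Zeng et al. Information-time proximal policy optimization. arXiv:2609.24380, 2026.

## A Mathematical Derivations

### A.1 Proof of the Policy-Improvement Bound

*Proof of Theorem 4.1.* Put $\kappa=2\alpha/(1-\gamma)$. All inequalities between functions hold at every state.

**Step 1: One transition.** Convexity of $x\mapsto\gamma^x$ on $[0,1]$ gives $q\le1-(1-\gamma)\rho$. Hence (3) implies $\sum_a|\tilde\pi(a|s)-\pi(a|s)|\le\kappa(1-q(s))$. Since $\bar A(s)=\sum_a(\tilde\pi(a|s)-\pi(a|s))A(s,a)$, we obtain, for every bounded $f$,

$$
|\bar A|\le(1-q)\,\kappa C,\qquad |(\tilde P-P)f|\le(1-q)\,\kappa\|f\|_\infty. \tag{5}
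$$

**Step 2: Induction on the horizon.** Define the true and surrogate gains over $n$ steps by

$$
\begin{aligned}
D_n(s)&=\mathbb E_{\tilde\pi}\Big[\sum_{t<n}\Gamma_t\,r(s_t)+\Gamma_nV(s_n)\,\Big|\,s_0=s\Big]-V(s),\\
W_n(s)&=\mathbb E_{\pi}\Big[\sum_{t<n}\Gamma_t\,\bar A(s_t)\,\Big|\,s_0=s\Big].
\end{aligned}
$$

Conditioning on the first transition and using (1) gives

$$
D_{n+1}=r+q\tilde P(V+D_n)-V=\bar A+q\tilde PD_n,\qquad W_{n+1}=\bar A+qPW_n.
$$

We claim that $|W_n|\le\kappa C$ and $|D_n-W_n|\le\kappa^2C$ for all $n$. Both bounds hold at $n=0$, where $D_0=W_0=0$. If they hold at $n$, then (5) and $q\le1$ give

$$
|W_{n+1}|\le(1-q)\,\kappa C+q\,\kappa C=\kappa C, \tag{6}
$$

$$
|D_{n+1}-W_{n+1}|=q\,\big|(\tilde P-P)W_n+\tilde P(D_n-W_n)\big|\le(1-q)\,\kappa^2C+q\,\kappa^2C=\kappa^2C. \tag{7}
$$

**Step 3: The limit.** Average over the initial state and let $n\to\infty$. By (4), $\mathbb E\,D_n(s_0)\to\eta(\tilde\pi)-\eta(\pi)$. Inequality (6) holds equally with $|\bar A|$ in place of $\bar A$ in the definition of $W_n$, so the surrogate series converges absolutely. Grouping its terms by state gives $\mathbb E\,W_n(s_0)\to L_\pi(\tilde\pi)-\eta(\pi)$. Therefore

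$$
|\eta(\tilde\pi)-L_\pi(\tilde\pi)|\le\kappa^2C=\frac{4C\alpha^2}{(1-\gamma)^2}.\qquad\blacksquare
$$

### A.2 General Discounts and the Boundary Condition

Nothing in this subsection is needed for Theorem 4.1.

*Proof of Corollary 4.2.* The hypothesis gives (5) directly. Repeat the induction with the second claim replaced by $|D_n-W_n|\le\bar q\kappa^2C$. The identity in (7) then yields

$$
|D_{n+1}-W_{n+1}|\le q(1-q)\kappa^2C+q\,\bar q\kappa^2C\le\bar q\kappa^2C.
$$

Inequality (6) and Step 3 are unchanged. $\blacksquare$

**Necessity of the boundary condition.** Take $\gamma=1/2$, $\rho\equiv1$, and $\alpha=1$, with initial state $x_0$. Each state $x_n$ has reward zero and two actions. The action *continue* leads to $x_{n+1}$, and the action *stop* leads to a terminal state with reward $2^{n+1}$. Let $\pi$ always stop and let $\tilde\pi$ always continue.

Then (3) holds, $V(x_n)=2^n$, and both actions have advantage zero. Thus $C=0$ and $L_\pi(\tilde\pi)=\eta(\pi)=1$, whereas $\eta(\tilde\pi)=0$. Every reward series converges absolutely, but $\mathbb E_{\tilde\pi}[\Gamma_nV(s_n)]=1$ for all $n$. The conclusion of Theorem 4.1 can therefore fail if (4) is omitted.
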